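# The worst-case cost of behaviorally irrelevant dynamics in Gaussian preferential subspace identification is quadratic in their dimension, up to logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Preferential subspace identification (PSID) learns the neural dynamics that matter for a behavior by projecting future behavior onto past neural activity. It rests on a limit theorem for one fixed model, which leaves open how much data the irrelevant dynamics can cost. We determine this cost, up to logarithms, for stationary Gaussian models with nonsingular innovations and a bounded behavior spectrum. Fix the numbers of channels, the future horizon and a lower bound on the strength of the predictable behavior, and let $n_x$ be a known bound on the state dimension. We assume no stability margin, noise floor or bound on the power of the irrelevant dynamics. First, a past horizon of order $n_x^2$ is sufficient and, in the worst case, necessary. Second, after one whitening step, $O(n_x^2\log n_x+\eta^{-2})$ samples give the behaviorally relevant subspace to accuracy $\eta$. Finally, with at least two neural channels and a small enough strength bound, every method needs $\Omega(n_x^2/\log n_x+\eta^{-2})$ samples in the worst case for small $\eta$.

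## Introduction

A neural recording reflects many processes, and only a few may bear on the behavior under study. Sani, Pesaran and Shanechi [1] introduced PSID to learn those few without first modeling the rest. Their main mathematical result, equation (57) of [1], builds on stochastic subspace identification [2]. It states that, with unlimited data, the projection of future behavior onto the last $i$ neural samples factors into an observability matrix and a sequence of $i$-step Kalman states. Its rank is the number $n_1$ of behaviorally relevant states, whatever the total number $n_x$.

This result leaves two questions open. The first is how long the horizon must be, since irrelevant dynamics can hide the behavior from every short window of neural activity. The second is how many samples are needed. Later work extends PSID to measured inputs [3], generalized-linear observations [4], and filtering and smoothing [5]. To our knowledge, none of it gives a finite-sample guarantee.

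The closest guarantees concern identification of the whole system [6–8]. They depend on how fast the Kalman filter forgets, on the noise covariances, and on the weakest mode of the full model. Irrelevant dynamics can make each of these quantities arbitrarily bad. Results for systems with known inputs [9,10] and for online prediction [11–13] also require quantitative control of the system parameters. Without such control, learning the whole system can take exponentially many samples [14].

Here we prove a finite-sample form of the PSID factorization in which the irrelevant dynamics enter only through their dimension, once the strength of the predictable behavior is given. We first find the horizon that the projection requires and derive an error bound for it. We then show that whitening the neural activity confines the dependence on $n_x$ to an initial sample requirement. Finally, we show that this requirement is optimal in $n_x$ up to logarithms.

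## Results

### Overview of the problem

Following [1], neural activity $y_k\in\mathbb R^{n_y}$ and behavior $z_k\in\mathbb R^{n_z}$ obey

$$
x_{k+1}=Ax_k+w_k,\quad y_k=C_yx_k+v_k,\quad z_k=C_{z_1}x_k^{(1)}+\epsilon_k,\qquad
A=\begin{bmatrix}A_{11}&0\\A_{21}&A_{22}\end{bmatrix}. \tag{1}
$$

Here $x_k^{(1)}$ consists of the first $n_1\ge1$ coordinates of $x_k\in\mathbb R^{n_x}$. One recording, with $0\le k<N$, is observed. We assume throughout:

- **(A1)** $A$ is stable and the system is stationary. The pairs $(w_k,v_k)$ are i.i.d. centered Gaussian with any joint covariance. The process $\epsilon$ is centered, stationary, Gaussian and independent of them.
- **(A2)** The innovation $e_k=y_k-\mathbb E[y_k\mid y_{<k}]$ has a nonsingular covariance $\Sigma_e$.
- **(A3)** The behavior has spectral density at most $I$. Any bounded spectrum can be rescaled to satisfy this.

Fix a future horizon $h\ge2$. Let $z_k^f=(z_k;\dots;z_{k+h-1})$ and $\Gamma=(C_{z_1};C_{z_1}A_{11};\dots;C_{z_1}A_{11}^{h-1})$. With $\hat x_k=\mathbb E[x_k\mid y_{<k}]$, define

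$$
\hat z_k^{(i)}=\mathbb E[z_k^f\mid y_{k-1},\dots,y_{k-i}],\qquad
\hat z_k^{(\infty)}=\mathbb E[z_k^f\mid y_{<k}]=\Gamma\hat x_k^{(1)}.
$$

The first is the large-sample limit of the PSID projection, and the second is the optimal prediction. The model has *strength at least* $\sigma>0$ if the $n_1$-th eigenvalue of $\operatorname{Cov}(\hat z_k^{(\infty)})$ is at least $\sigma^2$. This implies $\sigma\le1$ and $n_1\le hn_z$.

Let $U$ be an orthonormal basis for the columns of $\Gamma$, which span the behaviorally relevant subspace. We measure error by $d(\hat U,U)=\|\hat U\hat U^T-UU^T\|$. This also controls the errors in $A_{11}$ and $C_{z_1}$ (Methods).

The letters $c,C$ denote positive absolute constants. Since zero states can be appended, $n_x$ may be any upper bound on the state dimension.

### A past horizon of order $n_x^2$ is sufficient and sometimes necessary

**Theorem 1.** *For every model and every $i\ge1$,*

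$$
\mathbb E|\hat z_k^{(\infty)}-\hat z_k^{(i)}|^2\le C\,hn_1^2\,\frac{n_x^2}{i}. \tag{2}
$$

*Conversely, for every $n_x$ there is a model with $n_y=n_z=n_1=1$ such that, for all $i\ge1$,*

$$
\mathbb E|\hat z_k^{(\infty)}|^2=1,\qquad \mathbb E|\hat z_k^{(i)}|^2\le\exp\Big(-\frac{n_x^2}{i+2n_x}\Big).
$$

For fixed $h$ and bounded $n_1$, the worst-case loss from a finite horizon is therefore of exact order $\min\{1,n_x^2/i\}$ (Supplementary Note 2).

### PSID tolerates irrelevant dynamics of any power

Let $Z_f$ and $Y_p$ have columns $z_k^f$ and $(y_{k-1};\dots;y_{k-i})$ for $i\le k\le N-h$. Write $Z_f/Y_p$ for the projection of the rows of $Z_f$ onto the row space of $Y_p$. This is the projection of [1], with separate past and future horizons.

**Theorem 2.** *Suppose that the strength is at least $\sigma$, that $i\ge Chn_1^2n_x^2/\sigma^2$, and that $t\ge1$. With probability at least $1-Ce^{-t}$, the top $n_1$ left singular vectors $\hat U$ of $Z_f/Y_p$ satisfy*

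$$
d(\hat U,U)\le\frac C\sigma\sqrt{\frac{h\,i\,(n_y+n_z)(\log N+t)}{N}}. \tag{3}
$$

The bound holds even when the irrelevant states are too slow for the sample covariance of $y$ to approach its expectation within the recording (Supplementary Notes 3 and 4).

### Whitening removes the irrelevant dimension from the error

Through the horizon, the bound (3) still contains a factor $n_x$. To remove it, we replace $y_k$ by its recursive residual $r_k$ from an autoregression of order $q$. We then project onto the matrix $R_p$ of the last $i$ residuals. We call this whitened PSID (wPSID; Table 1).

Let $j$ be the number of columns of $R_p$, and let $\hat X$ hold the steady-state Kalman states $\hat x_k^{(1)}$ at the same times. Set

$$
\beta^2=\frac{i\,n_x^2}{q}+\frac{i\,n_y\,q(\log N+t)}{N}+\frac{(i+h)^2(n_y+n_z+t)}{N}. \tag{4}
$$

**Theorem 3.** *Suppose that the strength is at least $\sigma$, and that $t\ge1$, $q\ge n_x^2$, $i\ge2hn_1/\sigma^2$ and $\beta\le c\sigma$. With probability at least $1-Ce^{-t}$, the following hold.*

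*(a) The factorization holds up to an error*

$$
j^{-1/2}\|Z_f/R_p-\Gamma\hat X\|\le C\big(\beta+\sqrt{hn_1/i}\big).
$$

*(b) Exactly $n_1$ singular values of $j^{-1/2}Z_f/R_p$ exceed $\sigma/2$.*

*(c) The corresponding left singular vectors satisfy*

$$
d(\hat U,U)\le\frac C\sigma\sqrt{\frac hN}\Big(\sqrt{hn_z+t}+\frac\beta\sigma\sqrt{i\,n_y}\Big).
$$

The proof is in Supplementary Note 5. To apply the theorem, take $i=\lceil2hn_1/\sigma^2\rceil$, which does not involve $n_x$. Choose $q$ proportional to $n_x^2$, and then $N$, so that each term of (4) is at most $c^2\sigma^2/(3in_y)$. With probability at least $1-Ce^{-t}$, we obtain

$$
d(\hat U,U)\le\frac C\sigma\sqrt{\frac{h(hn_z+t)}N}\qquad\text{for any }N\ge B\,n_x^2\log(2n_x). \tag{5}
$$

Here $B$ is a polynomial in $n_y,n_z,h,1/\sigma$ and $t$. The error in (5) contains neither $n_x$ nor $n_y$.

### No method avoids the near-quadratic cost

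Let $\mathcal M$ be the class of models satisfying (A1)–(A3) with given $n_y,n_z,h$, at most $n_x$ states, and strength at least $\sigma$.

**Theorem 4.** *Let $\sigma\le1/28$.*

*(a) If $n_y\ge2$, $n_x\ge C$ and $N\le c\,n_x^2/\log n_x$, then $\mathcal M$ contains two models with $n_1=1$, one with $A_{11}=1/2$ and one with $A_{11}=-1/2$, whose recordings are within $C/n_x$ in total variation. Both can be taken to be minimal realizations of $y$ with positive definite noise covariance.*

*(b) For every $N$ and every estimator, some model in $\mathcal M$ with $n_1=1$ has $d(\hat U,U)\ge c\min\{1,\sigma^{-1}\sqrt{n_z/N}\}$ with probability at least $1/2$.*

In the range of part (a), even the sign of the relevant eigenvalue cannot be guessed appreciably better than by chance (Supplementary Note 6).

Let $N^*(\eta)$ be the least sample size at which some estimator, given $n_1$, has error at most $\eta$ with probability at least $2/3$ throughout $\mathcal M$. For $n_x,n_y\ge2$, $\sigma\le1/28$ and $\eta\le c$, equation (5) and Theorem 4 give

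$$
c\Big(\frac{n_x^2}{\log n_x}+\frac{n_z}{\sigma^2\eta^2}\Big)\ \le\ N^*(\eta)\ \le\ B\,n_x^2\log(2n_x)+\frac{Ch^2n_z}{\sigma^2\eta^2}. \tag{6}
$$

## Discussion

Equation (6) quantifies how far relevant dynamics can be prioritized. In the worst case, irrelevant dynamics impose an initial cost of about $n_x^2$ samples. After that, for fixed $h$, wPSID attains the order of error that is minimax optimal when they are absent, since the models used in Theorem 4(b) have a single state. For a fixed number of channels, the initial cost is much larger than the number of free system parameters, which is linear in $n_x$.

Several ingredients have precedents. Estimating innovations by a long autoregression is classical [15], as are recursive residuals [16]. Bounding leverages by a log-determinant goes back to Lai and Wei [17], and characteristic polynomials have been used to analyze online prediction [11,12]. The polynomial in Lemma 1 comes from a problem of Halász [18], and related short filters appear in adaptive denoising [19]. The perturbation argument for Theorem 3(c) is one-sided in the spirit of Cai and Zhang [20]. The main new steps are the leverage bound in Lemma 3, which involves no condition number, and the construction behind Theorem 4(a).

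The results have limits. A factor $\log^2n_x$ separates the bounds in (6), and we have not optimized $B$. We assume Gaussian signals, whereas the limit argument in [1] is stated through second moments. We treat only the first stage of PSID and report no experiments. The hard models have very deep spectral notches, so a particular recording may need far fewer samples than the worst case.

## Methods

### Dynamic model

Spectral densities are normalized so that unit white noise has density $I$. We write $L$ for the lag operator, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The innovation form of (1) is

$$
\hat x_{k+1}=A\hat x_k+Ke_k=\bar A\hat x_k+Ky_k,\qquad y_k=C_y\hat x_k+e_k,\qquad \bar A=A-KC_y. \tag{7}
$$

Define $a(\zeta)=\det(I-A\zeta)$ and $\chi(\zeta)=\det(I-\bar A\zeta)$. Their ratio $\chi/a$ is the determinant of the Wold filter $I+\zeta C_y(I-A\zeta)^{-1}K$. The Wold filter of a full-rank process is nonsingular in the open unit disk [21]. Hence the eigenvalues of $\bar A$ lie in the closed unit disk.

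### wPSID: whitened preferential subspace identification

**Table 1. The wPSID algorithm**, with inputs $n_1,h,i,q$.

1. For each $k=q,\dots,N-1$, regress $y_l$ on $\phi_l=(y_{l-1};\dots;y_{l-q})$ over $q\le l\le k$. Let $\tilde y_k$ be the residual at $l=k$, and let $\ell_k=\phi_k^T(\sum_{l=q}^k\phi_l\phi_l^T)^\dagger\phi_k$ be its leverage.
2. Set $r_k=\tilde y_k/\sqrt{1-\ell_k}$, with $r_k=0$ if $\ell_k=1$.
3. Form $Z_f$ and $R_p$ with columns $z_k^f$ and $(r_{k-1};\dots;r_{k-i})$ for $q+i\le k\le N-h$.
4. Let $\hat U$ hold the top $n_1$ left singular vectors of $Z_f/R_p$. The estimated states are $\hat U^T(Z_f/R_p)$.
5. Let $\hat C_{z_1}$ be the first block of $\hat U$, and set $\hat A_{11}=\hat U_\uparrow^\dagger\hat U_\downarrow$. The subscripts $\uparrow$ and $\downarrow$ delete the last and first block, respectively.

Apart from one singular value decomposition, every step is a linear least-squares computation.

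### Recovery of the model parameters

Suppose that $\gamma=\sigma_{\min}(U_\uparrow)>0$, which holds when $h>n_1$, and that $d=d(\hat U,U)\le\gamma/4$. Rotate $U$ so that $\|\hat U-U\|\le2d$, and choose the state basis in which $\Gamma=U$. Then $U_\downarrow=U_\uparrow A_{11}$ and $\|A_{11}\|\le1/\gamma$. From

$$
\hat A_{11}-A_{11}=\hat U_\uparrow^\dagger\big[(\hat U-U)_\downarrow-(\hat U-U)_\uparrow A_{11}\big]
$$

we get $\|\hat A_{11}-A_{11}\|\le8d/\gamma^2$. Also, $\|\hat C_{z_1}-C_{z_1}\|\le2d$.

## References

1. Sani, O. G., Pesaran, B. & Shanechi, M. M. Modeling behaviorally relevant neural dynamics enabled by preferential subspace identification (PSID). bioRxiv (2019). Journal version, with H. Abbaspourazad and Y. T. Wong: *Nat. Neurosci.* **24** (2021).
2. Van Overschee, P. & De Moor, B. *Subspace Identification for Linear Systems* (1996).
3. Vahidi, P., Sani, O. G. & Shanechi, M. M. Modeling and dissociation of intrinsic and input-driven neural population dynamics underlying behavior. *PNAS* **121** (2024).
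4. Oganesian, L. L., Sani, O. G. & Shanechi, M. M. Spectral learning of shared dynamics between generalized-linear processes. *NeurIPS* (2024).
5. Sani, O. G. & Shanechi, M. M. Preferential subspace identification (PSID) with forward-backward smoothing. arXiv:2507.15288.
6. Tsiamis, A. & Pappas, G. J. Finite sample analysis of stochastic system identification. *IEEE CDC* (2019).
7. He, J., Ziemann, I., Rojas, C. R., Qin, S. J. & Hjalmarsson, H. Finite sample analysis of open-loop subspace identification methods. arXiv:2501.16639.
8. Sun, S., Hu, W. & Wang, X. Finite sample analysis of subspace identification for stochastic systems. arXiv:2501.18853.
9. Bakshi, A., Liu, A., Moitra, A. & Yau, M. A new approach to learning linear dynamical systems. *STOC* (2023).
10. Zhang, Y., Talebi, S. & Li, N. Learning low-dimensional latent dynamics from high-dimensional observations: non-asymptotics and lower bounds. *ICML* (2024).
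11. Ghai, U., Lee, H., Singh, K., Zhang, C. & Zhang, Y. No-regret prediction in marginally stable systems. *COLT* (2020).
12. Tsiamis, A. & Pappas, G. J. Online learning of the Kalman filter with logarithmic regret. *IEEE Trans. Autom. Control* **68** (2023).
13. Rashidinejad, P., Jiao, J. & Russell, S. SLIP: learning to predict in unknown dynamical systems with long-term memory. *NeurIPS* (2020).
14. Tsiamis, A. & Pappas, G. J. Linear systems can be hard to learn. *IEEE CDC* (2021).
15. Hannan, E. J. & Rissanen, J. Recursive estimation of mixed autoregressive-moving average order. *Biometrika* **69** (1982).
16. Brown, R. L., Durbin, J. & Evans, J. M. Techniques for testing the constancy of regression relationships over time. *J. R. Stat. Soc. B* **37** (1975).
17. Lai, T. L. & Wei, C. Z. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Stat.* **10** (1982).
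18. Lachance, M., Saff, E. B. & Varga, R. S. Inequalities for polynomials with a prescribed zero. *Math. Z.* **168** (1979).
19. Harchaoui, Z., Juditsky, A., Nemirovski, A. & Ostrovskii, D. Adaptive denoising of signals with local shift-invariant structure. arXiv:1806.04028.
20. Cai, T. T. & Zhang, A. Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. *Ann. Stat.* **46** (2018).
21. Lindquist, A. & Picci, G. *Linear Stochastic Systems* (Springer, 2015).
22. Vershynin, R. *High-Dimensional Probability* (Cambridge, 2018).
23. Boyd, S. & Doyle, J. Comparison of peak and RMS gains for discrete-time systems. *Syst. Control Lett.* **9** (1987).
24. Böttcher, A. & Widom, H. Two elementary derivations of the pure Fisher–Hartwig determinant. *Integral Equ. Oper. Theory* **53** (2005).
25. Dritschel, M. A. & Rovnyak, J. The operator Fejér–Riesz theorem. In *A Glimpse at Hilbert Space Operators* (Birkhäuser, 2010).

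## Supplementary Notes

### Supplementary Note 1: Preliminary bounds

An invertible change of neural coordinates preserves all leverages and projections used above. In the upper bounds we may therefore take $\Sigma_e=I$. We abbreviate $n=n_x$.

**Gaussian inequalities.** Each of the following holds with probability at least $1-2e^{-t}$.

- **(G1)** Let $g_k$ be adapted, standard normal and independent of the past. Let $c_k$ and $\ell_k\in[0,1]$ be predictable, and fix $\lambda>0$. Then
$$2\sum c_kg_k\le\lambda\sum c_k^2+2t/\lambda,\qquad \sum\ell_kg_k^2\le2\sum\ell_k+4t.$$
- **(G2)** A centered Gaussian vector $g$ with covariance $S$ satisfies $|g|^2\le C(\operatorname{tr}S+\|S\|t)$.
- **(G3)** Consider a centered stationary Gaussian process in $\mathbb R^m$ with covariance at most $3I$ and spectral density at most $\kappa I$. If $j\ge\kappa(m+t)$, the sample covariance of $j$ consecutive values has error at most $C\sqrt{\kappa(m+t)/j}$.

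For (G1), apply Markov's inequality to the exponential supermartingales, using $\mathbb E e^{\ell g^2/4}\le e^{\ell/2}$. The other two follow from the Hanson–Wright inequality and a net [22]. By "taking a net" in $\mathbb R^m$ we mean a union bound over a $1/4$-net of the sphere. This replaces $t$ by $t+Cm$ and turns bounds for fixed directions into operator-norm bounds.

**Markov parameters.** For $l\ge1$, let $M_l=\mathbb E[z_{k+l}e_k^T]=C_{z_1}A_{11}^{l-1}K_1$, where $K_1$ consists of the first $n_1$ rows of $K$. Block $b$ of $\hat z_k^{(\infty)}$, for $0\le b<h$, equals $\sum_{l\ge1}M_{b+l}e_{k-l}$.

The infinite Hankel matrix $[M_{b+l}]_{b\ge0,l\ge1}$ is the cross-covariance of future behavior and past innovations. Its norm is at most one by (A3), and its rank is at most $n_1$. So its squared Frobenius norm and its nuclear norm are at most $n_1$. The block $M_l$ occurs $l$ times, once on the diagonal or first superdiagonal. Along either of these diagonals, the nuclear norms of the blocks sum to at most that of the matrix, as in [23]. Thus

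$$
\sum_{l\ge1}l\|M_l\|_F^2\le n_1,\qquad\sum_{l\ge1}\|M_l\|_F\le2n_1. \tag{8}
$$

In particular, the spectral density of $\hat z^{(\infty)}$ has trace at most $4hn_1^2$.

**Behavior outside the relevant subspace.** Iterating (1) gives matrices $T_b$ such that

$$
z_k^f=\Gamma x_k^{(1)}+\xi_k,\qquad \xi_k=\sum_{b=0}^{h-2}T_bw_{k+b}+\epsilon_k^f, \tag{9}
$$

where $\epsilon_k^f$ stacks $h$ values of $\epsilon$. Fix a unit vector $u$ and put $s_b^2=\operatorname{Var}(u^TT_bw_0)$. The terms in (9) are independent, so (A3) gives $\sum_bs_b^2\le1$. It also bounds the spectral density of $u^T\epsilon_k^f$ by $h$.

Let $\Xi$ have columns $\xi_k$, and let $U_\perp$ be an orthonormal complement of $U$. Then $U_\perp^TZ_f=U_\perp^T\Xi$.

### Supplementary Note 2: Short filters and the proof of Theorem 1

**Lemma 1.** *If $q\ge n^2$, there is a real polynomial $Q=\chi Q_1$, with $\deg Q_1\le q-n$, such that on the unit circle*

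$$
\|Q\|_\infty\le C,\qquad\|Q-1\|_2^2\le Cn^2/q,
$$

*and $Q(0)=1$. Moreover, $Q(L)\hat x_k$ and $y_k-Q(L)e_k$ are fixed linear functions of $y_{k-1},\dots,y_{k-q}$.*

*Proof.* Let $m=\lfloor q/n\rfloor$. For $\zeta$ on the unit circle with argument $\omega\in[-\pi,\pi]$, put $F(\omega)=|(m+1)^{-1}\sum_{l=0}^m\zeta^l|^2$. When $|\omega|\le2\pi/(m+1)$,

$$
1-F(\omega)=(m+1)^{-2}\sum_{l,l'}\big(1-\cos((l-l')\omega)\big)\ge cm^2\omega^2.
$$

Elsewhere, $F(\omega)\le\pi^2/((m+1)\omega)^2\le1/4$. Hence $\int\log(1-F)\,d\omega\ge-C/m$.

By the Fejér–Riesz theorem, $1-F=|\tilde p|^2$ for a real polynomial $\tilde p$ of degree $m$ without zeros in the open disk. Jensen's formula gives $|\tilde p(0)|\ge e^{-C/m}$. So $p=\tilde p/\tilde p(0)$ satisfies $p(0)=1$, $p(1)=0$ and $|p|\le e^{C/m}$ on the closed disk.

Set $Q(\zeta)=\prod_\lambda p(\lambda\zeta)$, with the product over the $n$ eigenvalues of $\bar A$. Each factor is $1-\lambda\zeta$ times a polynomial of degree at most $m-1$, which gives the required factorization. Also, $\|Q\|_\infty\le e^{Cn^2/q}$ and $\|Q-1\|_2^2=\|Q\|_2^2-1$, which give the norm bounds.

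Finally, (7) implies $\chi(L)\hat x_k=\operatorname{adj}(I-\bar AL)Ky_{k-1}$, which involves lags $1,\dots,n$. Apply $Q_1(L)$ and use $e_k=y_k-C_y\hat x_k$. ∎

**Proof of Theorem 1.** If $i<n^2$, then (2) follows from $\mathbb E|\hat z_k^{(\infty)}|^2\le n_1$. Otherwise, apply Lemma 1 with $q=i$. The best approximation of $\hat z_k^{(\infty)}$ from the last $i$ samples is $\hat z_k^{(i)}$, so

$$
\mathbb E|\hat z_k^{(\infty)}-\hat z_k^{(i)}|^2\le\mathbb E|(1-Q(L))\hat z_k^{(\infty)}|^2\le4hn_1^2\|Q-1\|_2^2.
$$

This proves (2).

For the converse, let $e$ be scalar unit white noise and take

$$
y_k=(1-L)^ne_k,\qquad z_k=e_{k-1},\qquad x_k=(e_{k-1};\dots;e_{k-n}).
$$

Since $(1-\zeta)^n$ has no zeros in the open disk, $e$ is the innovation of $y$. Thus $\hat z_k^{(\infty)}=(e_{k-1};0;\dots;0)$.

The variable $e_{k-1}$ has covariance one with $y_{k-1}$ and zero with earlier samples. Hence $\mathbb E|\hat z_k^{(i)}|^2=D_{i-1}/D_i$, where $D_i$ is the $i\times i$ Toeplitz determinant of $|1-\zeta|^{2n}$ and $D_0=1$. The pure Fisher–Hartwig formula [24] gives $D_{l+1}/D_l=l!\,(l+2n)!/((l+n)!)^2$. Therefore

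$$
\mathbb E|\hat z_k^{(i)}|^2=\prod_{l=0}^{n-1}\frac{i+l}{i+l+n}\le\exp\Big(-\frac{n^2}{i+2n}\Big).\qquad∎
$$

### Supplementary Note 3: A leverage bound without condition numbers

Use the notation of Table 1. Let $\Pi_k$ project onto the row space of $[\phi_q,\dots,\phi_k]$, and let $\mathbf 1_k$ be the last coordinate vector. Then $\ell_k=|\Pi_k\mathbf 1_k|^2$. Define $o_k=(I-\Pi_k)\mathbf 1_k/\sqrt{1-\ell_k}$, with $o_k=0$ if $\ell_k=1$, and extend it by zeros to later times.

The vector $o_k$ depends only on $y_0,\dots,y_{k-1}$, and

$$
o_k(k)=\sqrt{1-\ell_k},\qquad \sum_lo_k(l)\phi_l=0,\qquad r_k=\sum_lo_k(l)y_l. \tag{10}
$$

For $k'<k$, the vector $o_{k'}$ is orthogonal to $\mathbf 1_k$ and to the range of $\Pi_k$. So the nonzero $o_k$ are orthonormal.

**Lemma 2.** *Let $F$ be a nonzero polynomial with integer coefficients and degree at most $m$, evaluated at independent standard normals. For $t\ge1$, we have $\log|F|\ge-Cmt$ with probability at least $1-e^{-t}$.*

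*Proof.* Let $C_0\ge1$ bound $\sup_{\zeta\in\mathbb C}\mathbb E|g-\zeta|^{-1/2}$ for a standard normal $g$. Factor $F$ in its first variable as $F_1\prod_{l=1}^{m_1}(g-\zeta_l)$. The leading coefficient $F_1$ is a nonzero integer polynomial of degree at most $m-m_1$ in the other variables. Conditioning on those variables and applying Hölder's inequality gives

$$
\mathbb E|F|^{-1/(2m)}\le C_0^{m_1/m}\,\mathbb E|F_1|^{-1/(2m)}.
$$

Repeating this step ends at a nonzero integer, so $\mathbb E|F|^{-1/(2m)}\le C_0$. Markov's inequality completes the proof. ∎

**Lemma 3.** *If $q\ge n^2$ and $t\ge1$, then with probability at least $1-2e^{-t}$,*

$$
\sum_{k=q}^{N-1}\ell_k\le Cn_yq(\log N+t).
$$

*Proof.* Put $D=n+(q+n)n_y$. We may assume $N\ge q+D$, since otherwise $\ell_k\le1$ suffices.

*Enlarging the regressors.* By (7), $a(L)y_k=\Theta(L)e_k$ for a matrix polynomial $\Theta$ of degree at most $n$. Define $u_k=0$ for $k<-n$ and $a(L)u_k=e_k$ for $k\ge-n$. Then $a(L)$ annihilates $y_k-\Theta(L)u_k$ for $k\ge0$.

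Let $b_q,\dots,b_{q+n-1}$ be the standard basis of $\mathbb R^n$, and continue the sequence by $a(L)b_k=0$. Its coordinates span the solutions of this recurrence on $k\ge q$. Consequently $\phi_k=T\psi_k$ for all $k\ge q$, with one random matrix $T$ and

$$
\psi_k=(b_k;u_{k-1};\dots;u_{k-q-n})\in\mathbb R^D.
$$

Enlarging a row space can only increase leverages. Write $G_k=\sum_{l=q}^k\psi_l\psi_l^T$. When $G_{k-1}$ is invertible, the leverage of $\psi_k$ is $1-\det G_{k-1}/\det G_k$. Therefore

$$
\sum_k\ell_k\le D+\log\det G_{N-1}-\log\det G_{q+D-1}. \tag{11}
$$

*The initial determinant.* In the square matrix $[\psi_q,\dots,\psi_{q+D-1}]$, replace each column with $k\ge q+n$ by

$$
a(L)\psi_k=(0;e_{k-1};\dots;e_{k-q-n}).
$$

This operation is unit triangular, and the upper left block is $I_n$. The determinant thus equals that of $[e_{k-l}]$, with $1\le l\le q+n$ and $q+n\le k<q+D$.

This is an integer polynomial of degree at most $D$ in the entries of $e$. It is nonzero: giving channel $s$ a single unit impulse at time $s(q+n)-1$, for $s=1,\dots,n_y$, produces a permutation matrix. By Lemma 2, $\log\det G_{q+D-1}\ge-CDt$ with probability at least $1-e^{-t}$.

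*The final determinant.* A unit triangular row operation replaces $u_{k-1},\dots,u_{k-q}$ in $\psi_k$ by $e_{k-1},\dots,e_{k-q}$. By Markov's inequality, with probability at least $1-e^{-t}$, all entries of $e_{-n},\dots,e_{N-1}$ have magnitude at most $2Ne^t$.

The eigenvalues of $A$ lie in the unit disk. So the coefficients of $a$ have absolute sum at most $2^n$, and the $l$-th coefficient of $1/a$ has magnitude at most $(l+1)^n$. The remaining $n(n_y+1)$ rows therefore have entries of magnitude at most $(2N)^{Cn}e^t$. Hadamard's inequality gives

$$
\log\det G_{N-1}\le Cn_y(q+n^2)(\log N+t).
$$

Substituting both bounds into (11) proves the lemma. ∎

### Supplementary Note 4: Proof of Theorem 2

We may assume that the right side of (3) is below one, with its constant large. Then the number $j$ of columns is at least $N/2$, and $i(hn_z+t)/N\le c\sigma^2$. Use Lemmas 1 and 3 with $q=i$, and let $\Pi$ project onto the row space of $Y_p$.

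**Noise.** Fix a unit vector $u$ and an index $b$ with $s_b>0$. Let $g$ be the row with entries $g_k=u^TT_bw_{k+b}/s_b$. Write

$$
\sum_lo_k(l)g_l=\sqrt{1-\ell_k}\,g_k+m_k.
$$

Both $\ell_k$ and $m_k$ depend only on noises before time $k+b$. The nonzero $o_k$ are orthonormal and orthogonal to the range of $\Pi$. By Bessel's inequality and (G1),

$$
|g\Pi|^2\le\sum\ell_kg_k^2-2\sum\sqrt{1-\ell_k}\,m_kg_k-\sum m_k^2\le2\sum\ell_k+6t.
$$

The process $\epsilon$ is independent of $\Pi$, whose rank is at most $in_y$. By (G2), its contribution to $u^T\Xi\Pi$ has squared norm at most $Ch(in_y+t)$. Sum over $b$ using $\sum_bs_b\le\sqrt h$, take a net in $u$, and apply Lemma 3. This gives

$$
\|\Xi\Pi\|^2\le Ch\big(n_yi(\log N+t)+hn_z\big). \tag{12}
$$

**Signal.** Let $S=\operatorname{Cov}(U^T\hat z_k^{(\infty)})\succeq\sigma^2I$. Put $\tau_k=S^{-1/2}U^T\hat z_k^{(\infty)}$ and $\tau_k'=Q(L)\tau_k$. By (8), Lemma 1 and the assumption on $i$, we have $\mathbb E|\tau_k'-\tau_k|^2\le0.01$, and $\tau'$ has spectral density at most $iI$.

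It follows that $\operatorname{Cov}(U^Tz_k^f,\tau_k')=S^{1/2}\operatorname{Cov}(\tau_k,\tau_k')$ has least singular value at least $0.9\sigma$. Also, $\operatorname{Cov}(\tau_k')\preceq1.21I$.

Let $G$ have columns $\tau_k'$. Its rows lie in the row space of $Y_p$ by Lemma 1. Applying (G3) to $(U^Tz_k^f;\tau_k')$ yields

$$
\sigma_{n_1}(Z_f\Pi)\ge\frac{\sigma_{n_1}(U^TZ_fG^T)}{\|G\|}\ge\frac{\sigma\sqrt j}2.
$$

Finally, $d(\hat U,U)=\|U_\perp^T\hat U\|\le\|U_\perp^TZ_f\Pi\|/\sigma_{n_1}(Z_f\Pi)$. The numerator is at most $\|\Xi\Pi\|$, so (12) gives (3). ∎

### Supplementary Note 5: Proof of Theorem 3

**Lemma 4.** *If $q\ge n^2$ and $t\ge1$, then with probability at least $1-Ce^{-t}$,*

$$
\Big\|\sum_{k=q}^{N-1}(r_k-e_k)(r_k-e_k)^T\Big\|\le C\Big(\frac{Nn^2}q+n_yq(\log N+t)\Big).
$$

*Proof.* Fix a unit direction, and let $r_k,e_k$ denote the scalar components along it. Set $\pi_k=(Q(L)-1)e_k$, which is predictable from $y_{<k}$. By Lemma 1 and (10),

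$$
r_k=\sum_lo_k(l)(e_l+\pi_l).
$$

Bessel's inequality gives $\sum r_k^2\le\sum(e_k+\pi_k)^2$.

We can also write $r_k-e_k=m_k-\alpha_ke_k$, where $m_k$ and $\alpha_k=1-\sqrt{1-\ell_k}\le\ell_k$ are predictable. With $V=\sum(r_k-e_k)^2$, it follows that

$$
V=\sum(r_k^2-e_k^2)-2\sum e_k(r_k-e_k)\le\sum\pi_k^2+2\sum(\pi_k-m_k)e_k+2\sum\ell_ke_k^2.
$$

Apply (G1) with $\lambda=1/6$ to the middle sum, and use

$$
\sum(\pi_k-m_k)^2\le3\Big(\sum\pi_k^2+V+\sum\ell_ke_k^2\Big).
$$

After absorbing $V/2$, the second part of (G1) gives $V\le C(\sum\pi_k^2+\sum\ell_k+t)$. By Lemma 1 and (G2), $\sum\pi_k^2\le C(Nn^2/q+t)$. Take a net in $\mathbb R^{n_y}$ and apply Lemma 3. ∎

**Truncation.** Let $E_p$ have columns $e_k^p=(e_{k-1};\dots;e_{k-i})$, and let $H=\operatorname{Cov}(z_k^f,e_k^p)$. The columns of $H$ lie in the range of $\Gamma$. Write $\hat z_k^{(\infty)}=He_k^p+\delta_k$.

The remainder $\delta_k$ is independent of $e_k^p$. By (8), $\mathbb E|\delta_k|^2\le hn_1/i\le\sigma^2/2$, and $\delta$ has spectral density at most $4hn_1^2I$. Thus $H$ has rank $n_1$, with $\sigma_{n_1}(H)\ge\sigma/\sqrt2$.

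The condition $\beta\le c\sigma$ implies $j\ge N/2$. Since $hn_1^2t\le i^2t\le N\beta^2$, (G2) gives

$$
j^{-1}\|\Gamma\hat X-HE_p\|_F^2\le C(hn_1/i+\beta^2). \tag{13}
$$

**Parts (a) and (b).** Apply (G3) to $(z_k^f;e_k^p)$ with $\kappa=h+i$. This gives

$$
\|E_pE_p^T/j-I\|\le C\beta,\qquad\|Z_fE_p^T/j-H\|\le C\beta,\qquad\|Z_f\|^2\le2j.
$$

Applying Lemma 4 to the $i$ block rows gives $\|R_p-E_p\|\le C\beta\sqrt j$. Hence $\Lambda=R_pR_p^T/j$ and $\hat H=Z_fR_p^T/j$ satisfy

$$
\|\Lambda-I\|+\|\hat H-H\|\le C\beta. \tag{14}
$$

Since $Z_f/R_p=\hat H\Lambda^{-1}R_p$ and $\|H\|\le1$, these bounds and (13) prove (a).

The matrix $j^{-1/2}Z_f/R_p$ has the same nonzero singular values and left singular vectors as $F=\hat H\Lambda^{-1/2}$. By (14), $\|F-H\|\le C\beta\le\sigma/8$. Weyl's inequality proves (b).

**Part (c).** Let $V$ and $\hat V$ hold the top $n_1$ right singular vectors of $H$ and $F$. Let $\hat S$ hold the corresponding singular values of $F$. From $\hat V=F^T\hat U\hat S^{-1}$ and (14),

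$$
\|(I-VV^T)\Lambda^{-1/2}\hat V\|\le C\beta/\sigma.
$$

Using $\hat U=F\hat V\hat S^{-1}$ and $U_\perp^TZ_f=U_\perp^T\Xi$, we obtain

$$
d(\hat U,U)\le\frac C{\sigma j}\Big(\|\Xi R_p^TV\|+\frac\beta\sigma\|\Xi R_p^T\|\Big). \tag{15}
$$

Fix unit vectors $u,v$. Let $c_k$ be the entry of $v^TR_p$ at time $k$, set to zero outside the range of columns. It depends only on $y_{<k}$. By (9),

$$
u^T\Xi R_p^Tv=\sum_l\Big(\sum_bc_{l-b}\,u^TT_b\Big)w_l+\sum_kc_k\,u^T\epsilon_k^f.
$$

The first sum is a conditionally Gaussian martingale. Its total conditional variance is at most $\sum_l(\sum_bs_b|c_{l-b}|)^2\le h\sum_kc_k^2$. Given $y$, the second sum is Gaussian with variance at most $h\sum_kc_k^2$.

On the event (14), $\sum_kc_k^2\le2j$. Apply (G1) with $\lambda=\sqrt{t/(hj)}$ to the first sum and the Gaussian tail bound to the second. The probability that (14) holds and $|u^T\Xi R_p^Tv|>C\sqrt{hjt}$ is then at most $Ce^{-t}$.

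The range of $V$ is deterministic and has dimension $n_1\le hn_z$. Taking nets therefore gives

$$
\|\Xi R_p^TV\|\le C\sqrt{hj(hn_z+t)},\qquad\|\Xi R_p^T\|\le C\sqrt{hj(hn_z+in_y+t)}.
$$

Substitution in (15) proves (c). ∎

### Supplementary Note 6: Proof of Theorem 4

For centered Gaussian laws with covariances $\Sigma$ and $\Sigma_0$, put $\Delta=\Sigma_0^{-1/2}(\Sigma-\Sigma_0)\Sigma_0^{-1/2}$. If $\Delta\succeq-\frac23I$, their Kullback–Leibler divergence satisfies

$$
\tfrac12\big(\operatorname{tr}\Delta-\log\det(I+\Delta)\big)\le C\|\Delta\|_F^2. \tag{16}
$$

#### Part (a): two nearly indistinguishable models

It suffices to treat $n_y=2$ and $n_z=1$, because independent white coordinates can be appended. In each model, only one channel will have a past that predicts behavior. The other channel will carry a noise floor too small to detect.

Let $m=\lfloor(n_x-1)/2\rfloor$. Shorter recordings are marginals of longer ones, so we may take $N=\lfloor c_0m^2/\log m\rfloor\ge m$ for a small absolute constant $c_0$.

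**A notch and a noise floor.** Put $P(\zeta)=(1-\zeta)^m$ and $\delta=m/(12N)$. Let $T_P$ be the $N\times N$ Toeplitz matrix of $|P|^2$. It dominates $TT^T$, where $T$ is the lower triangular Toeplitz matrix of $P$. Summing the coefficients of $1/P$ gives

$$
\|T^{-1}\|\le\binom{N+m-1}{m}\le(6N/m)^m,\qquad\text{so}\qquad\delta^{2m}I\preceq4^{-m}T_P. \tag{17}
$$

Let $W$ be a real polynomial of degree $m$, without zeros in the closed disk, such that $|W|^2=|P|^2+\delta^{2m}$ on the circle. Set $\rho_\pm=\pm1/2$ and $\kappa_\pm=P(\rho_\pm)/W(\rho_\pm)$.

On the circle, $|P/W|\le1$. On the arc $|\omega|\le\delta/2$, we have $|P/W|\le2^{-m}$. The Poisson kernel at $\rho_\pm$ is at least $1/3$. Subharmonicity of $\log|P/W|$ thus gives $\log|\kappa_\pm|\le-cm^2/N$. For $c_0$ small enough,

$$
|\kappa_\pm|\le m^{-2}. \tag{18}
$$

**The models.** Label the channels $+$ and $-$. Fix a sign $s$, and let $s'$ be the opposite sign. Define a vector $\Phi$ of polynomials of degree at most $m$ by

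$$
\Phi_s=P,\qquad\Phi_{s'}=(\zeta-\rho_s)\,\frac{P-\kappa_{s'}W}{\zeta-\rho_{s'}}.
$$

The division is exact by the definition of $\kappa_{s'}$. On the circle, $|\Phi_{s'}|\le6|W|$.

Let $S_y$ be diagonal, with $|P|^2$ in channel $s$ and $|W|^2$ in channel $s'$. Then $S_y-\Phi\Phi^*/49\succeq0$, because $1+36\le49$. By the matrix Fejér–Riesz theorem [25], a nonnegative trigonometric matrix polynomial of degree at most $m$ equals $JJ^*$ for a matrix polynomial $J$ of degree at most $m$. Apply this to $S_y-\Phi\Phi^*/49$. Its coefficients are real, so placing the real and imaginary parts of the coefficients of $J$ side by side gives a real factor.

With independent unit white noises $w$ and $\nu$, define model $s$ by

$$
x^{(1)}_{k+1}=\rho_sx_k^{(1)}+\tfrac14w_k,\qquad y_k=\tfrac17\Phi(L)w_k+J(L)\nu_k,\qquad z_k=x_k^{(1)}+\epsilon_k.
$$

The spectral density of $x^{(1)}$ is at most $1/4$, so we can choose an independent $\epsilon$ that makes $z$ unit white noise. The process $y$ is a two-channel moving average of order $m$, which has a realization with $2m$ states. This is therefore a model (1) with $2m+1\le n_x$ states that satisfies (A1)–(A3).

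The cross-spectra of channels $s$ and $s'$ with $z$ are

$$
\frac{P}{28(\zeta-\rho_s)}\qquad\text{and}\qquad\frac{P-\kappa_{s'}W}{28(\zeta-\rho_{s'})}. \tag{19}
$$

Channel $s$ has Wold filter $P$. By (19), its unit innovation at time $k-l$ has covariance $\rho_s^{l-1}/28$ with $z_k$, for $l\ge1$. The strength therefore exceeds $1/28$, and both models lie in $\mathcal M$.

**Closeness of the laws.** Consider a reference process with unit white $z$ and uncorrelated channels, each with spectrum $|P|^2$. Give the channels cross-spectra $P/(28(\zeta-\rho_\pm))$ with $z$. Each coherence is at most $1/14$. So this process exists, and the covariance $\Sigma_0$ of its recording dominates $\frac12\operatorname{diag}(T_P,T_P,I)$.

Model $s$ differs from the reference in two blocks. The diagonal block of channel $s'$ gains $\delta^{2m}I$. Its cross block with $z$ changes by a Toeplitz matrix $E$ whose symbol is bounded in modulus by $|\kappa_{s'}W|$. By Cauchy–Schwarz and (17),

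$$
|u^TEv|\le|\kappa_{s'}|\,(2u^TT_Pu)^{1/2}|v|.
$$

Equations (17) and (18) now give $\|\Delta\|\le C(4^{-m}+m^{-2})$. Hence $\|\Delta\|_F\le\sqrt{3N}\|\Delta\|\le C/m$. By (16) and Pinsker's inequality, both models are within $C/m$ of the reference in total variation. They are therefore within $C/n_x$ of each other. Their relevant subspaces are spanned by $(1,\rho_\pm,\dots,\rho_\pm^{h-1})$ and are at distance at least $3/4$.

**Minimal realizations.** Perturb $A_{21},A_{22},C_y$ and the noise covariance, while keeping $A_{11}$, the variance of the noise driving $x^{(1)}$, and $\epsilon$ fixed. The law of $z$ is unchanged, and the law of the recording varies continuously. The squared strength is $\sup_i\mathbb E|\hat z_k^{(i)}|^2$, which is lower semicontinuous. Small perturbations thus preserve all the conclusions above.

The Hankel determinant of order $2m+1$ of one channel's autocovariances is a rational function of these parameters. It is nonzero when $A$ is diagonal with distinct nonzero entries, the noises are independent and nondegenerate, and all entries of $C_y$ equal one. It is therefore nonzero on a dense set. So arbitrarily small perturbations give minimal realizations with positive definite noise covariance. ∎

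#### Part (b): the parametric term

Let $y$ be unit white noise, with first channel $y_{k,1}$. For a unit vector $b$ and $|\rho|\le1/2$, set

$$
x_{k+1}=\rho x_k+\sigma y_{k,1},\qquad z_k=bx_k+\epsilon_k,
$$

and choose $\epsilon$ so that $z$ is unit white noise. These models lie in $\mathcal M$. Their cross-spectra have norm at most $2\sigma$, so the covariances of their recordings lie between $I/2$ and $3I/2$. By (16), the divergence between two of them is at most

$$
CN\sigma^2\big(|b-b'|^2+|\rho-\rho'|^2\big).
$$

Write $b=(\sqrt{1-|\theta|^2};\theta)$, and let $(\rho;\theta)$ range over the centered ball of radius $r\le1/2$ in $\mathbb R^{n_z}$. By a volume argument, this ball contains $16^{n_z}$ points that are $r/16$ apart. Their relevant subspaces are spanned by $(1,\rho,\dots,\rho^{h-1})\otimes b$ and are at least $cr$ apart. All divergences are at most $CN\sigma^2r^2$.

Take $r=c\min\{1,\sigma^{-1}\sqrt{n_z/N}\}$, with $c$ small enough that the divergences are at most $\frac14\log16^{n_z}$. By Fano's inequality, every test among these models errs with probability at least $1/2$ under one of them. An estimator with error below half the separation would identify the model, which proves the claim. ∎
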